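# Learning Context-Free Grammars of Bounded Dimension from Positive Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a hierarchy of context-free grammars for learning from positive samples of unlabelled derivation trees. A grammar has *dimension at most $m$* if these trees obey the following rule: when a tree is assembled from $m$ nested pieces with two alternatives for each, and $2^m-1$ of the combinations are present, so is the last. Dimension 2 corresponds to the reversible grammars, which Sakakibara showed to be learnable in cubic time. We prove that every level of the hierarchy is learnable in cubic time, without overgeneralization. In particular, so are the unions of any fixed number of reversible grammars. For fixed dimension and branching, polynomially many examples suffice, and the degree of the polynomial is optimal up to an additive 3. For classes closed under a natural kind of inverse translation, bounded dimension is also necessary for learning from polynomially many examples.

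## 1 Introduction

We study the inference of a context-free grammar from positive examples. By Gold's theorem [10], a class containing all finite languages and an infinite one cannot be identified in the limit from such examples. The obstacle remains when the examples are *structural descriptions*, that is, derivation trees with the nonterminal labels erased. The grammar must therefore be restricted.

Sakakibara [17], building on Angluin [3], found a restriction that works. A grammar is *reversible* if no two productions have the same right side, and no two productions with the same left side differ only by the exchange of one nonterminal for another. He identified reversible grammars from positive structural samples, taking time $O(N^3)$ on a sample of size $N$. The result was extended to $k$-reversible tree languages [15] and to Fernau's function distinguishable tree languages [9], the most general extension known to us.

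These results use one inference rule: two subtrees of the same type that share one context share all contexts. The types must be fixed in advance. A single ambiguous word can break this rule. From "sheep runs", "dog runs" and "sheep run" it produces "dog run", unless the types already separate the two nouns.

That rule completes a square from three of its corners. We replace the square by a cube of dimension $m$ and obtain the following results.

- The classes grow strictly with $m$, and no fixed choice of types makes up for one more dimension (Proposition 5). A union of $k$ reversible grammars has dimension at most $2^k$, which is sharp (Theorem 6, Proposition 16).
- **Every class is identifiable from positive structural samples in time $O(N^3)$ per conjecture, with a constant independent of $m$** (Theorem 13). Types are allowed, so the case $m=2$ covers the classes of Sakakibara and Fernau.
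- Suppose the canonical automaton of the target has $p$ transitions, each with at most $d$ states on its left side, and put $e=1+d+\dots+d^{m-2}$. Then $O(p^{e+3})$ examples suffice, while every learner needs $\Omega(p^e)$ in the worst case (Theorems 13 and 15).
- A class closed under inverse translations from reversible grammars is learnable from polynomially many examples if and only if its dimension is bounded (Theorem 17).

## 2 Basic Definitions

Fix a finite alphabet $\Sigma$ and a letter $a\in\Sigma$. A *tree* is a term $\sigma(t_1,\dots,t_\ell)$, $\ell\ge1$, whose children $t_i$ are letters or trees. Thus our trees are the skeletons of [17] other than single letters. The *size* $|t|$ is the number of nodes. $Sub(L)$ is the set of trees occurring as subtrees of members of $L$, these members included.

A *context* is the hole $\square$, or a tree with one leaf replaced by $\square$. We write $ct$ for the result of filling the hole of $c$ with $t$, and compose contexts in the same way. Trees $s,t$ *share* the context $c$ in $L$ if $cs,ct\in L$.

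**Definition.** An *automaton* $A$ has a finite set $Q$ of states, a set of final states, and finitely many transitions $\sigma(q_1,\dots,q_\ell)\to q$, with $q_i\in Q\cup\Sigma$ and $q\in Q$. The left sides are pairwise distinct.

Evaluation from the leaves gives a tree $t$ at most one state $A(t)$, and letters evaluate to themselves. $T(A)$ is the set of trees with a final state, and such sets are called *regular*. $A$ is *stripped* if every state is the value of a member of $Sub(T(A))$.

All grammars are $\epsilon$-free. We write $K(G)$ for the set of structural descriptions of $G$, and call $G,G'$ *structurally equivalent* if $K(G)=K(G')$. We use the following facts from [17, Propositions 1–3 and 5, Lemma 4].

- $K(G)$ is regular.
- Read each transition of $A$ as a production $q\to q_1\cdots q_\ell$, and give a new start symbol the right sides of all final states. The resulting grammar $G(A)$ satisfies $K(G(A))=T(A)$.
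- The productions of a reversible grammar $G$ form an automaton for $K(G)$. Trees that share a context in $K(G)$ have the same state in it.

**Definition.** A *typing* is a map $f(t)=D(t)$ given by an automaton $D$, with "undefined" counted as one more value. The empty automaton gives the *trivial* typing.

Note that $f(s)=f(t)$ implies $f(cs)=f(ct)$.

**Definition.** Let $L$ be regular and $f$ a typing. Write $s\equiv t$ if $f(s)=f(t)$ and, for all $c$, we have $cs\in L\iff ct\in L$. The *canonical automaton* $C$ has the classes of $Sub(L)$ as states and the classes within $L$ as final states. It has the transition $\sigma([s_1],\dots,[s_\ell])\to[s]$ for each $s=\sigma(s_1,\dots,s_\ell)\in Sub(L)$, where the class of a letter is that letter.

This automaton is finite and accepts $L$. We use four parameters:

- $n$ is its number of states;
- $p\ge n$ is its number of transitions;
- the *branching* $d\ge1$ bounds the number of occurrences of states in a left side;
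- the *thickness* $\tau$ is the least number such that every transition is used at the root of a tree of size at most $\tau$.

If $L=K(G)$, any bound on the number of nonterminal occurrences in a right side of $G$ serves as $d$. For the trivial typing, no automaton for $L$ has fewer than $p$ transitions.

## 3 Structural Identification

A *learner* maps finite sets of trees to grammars or automata.

**Definition.** A finite set $CS\subseteq L$ is a *characteristic sample* of $L$ for a learner if, on every finite $S$ with $CS\subseteq S\subseteq L$, the output describes exactly $L$.

If the output is also the same for all these $S$, the learner converges on every enumeration of $L$. For $L=K(G)$ this is *structural identification in the limit*.

Following de la Higuera [8], we measure both running time and characteristic samples. A small grammar may have only exponentially large derivation trees. As in [20], we therefore allow the size of an individual example to depend on the thickness. The number of examples will not depend on it.

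**Lemma 1.** *Let $K$ be finite. If a learner has characteristic samples for $K$ and for all $K-\{w\}$, $w\in K$, then its only characteristic sample for $K$ is $K$.*

*Proof.* If one omitted $w$, the output on $K-\{w\}$ would have to describe both $K$ and $K-\{w\}$. Q.E.D.

## 4 A Condition for Learning from Positive Samples

**Definition.** Let $m\ge2$. An *$m$-cube* consists of trees $x_1,y_1$ and contexts $x_i,y_i$ for $2\le i\le m$. Its *vertices* are the products $z_m\cdots z_2z_1$, indexed by the $2^m$ choices of $z_i$ as $x_i$ or $y_i$. Different vertices may be equal as trees. The *apex* is $x_m\cdots x_1$. The cube *respects* $f$ if, for each $i<m$, all products $z_i\cdots z_1$ have the same type.

**Definition.** A set $L$ is *$(m,f)$-closed* if, for every $m$-cube respecting $f$, it contains the apex whenever it contains all the other vertices. For the trivial typing we say *$m$-closed*.

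An $m$-closed set is $(m,f)$-closed for every $f$. An $(m,f)$-closed set is $(m+1,f)$-closed, as one sees by combining the last two pairs into $(x_{m+1}x_m,\ y_{m+1}y_m)$.

We now construct a small set that certifies the inclusion of $T(H)$ in a closed set. It serves as a telltale in the sense of Angluin [2].

Let $H$ be a stripped automaton with numbered states and transitions. Order the trees of each state first by size, then by the number of the root transition, and then by comparing the children recursively from left to right. This is a well-order $<$. It is *compatible*: $s<s'$ implies $cs<cs'$ whenever these have a state. Let $u(q)$ be the least tree of state $q$, and let $u$ fix the letters. By compatibility, subtrees of least trees are least.

An *edge* is a transition $\sigma(q_1,\dots,q_\ell)\to q$ together with a position $i$ at which $q_i$ is a state. It leads from $q_i$ to $q$ and acts as the context
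$$\sigma(u(q_1),\dots,u(q_{i-1}),\square,u(q_{i+1}),\dots,u(q_\ell)).$$
Its *weight* is the number of nodes of this context other than the hole.

For $q$ reachable from $q'$, define a context $\kappa(q',q)$ as follows. Put $\kappa(q',q')=\square$. For $q\ne q'$, consider the last edges of the lightest paths from $q'$ to $q$. Choose among them the edge $g$ with the least transition number and, subject to that, the largest position. If $g$ starts at $q_i$, put $\kappa(q',q)=g\,\kappa(q',q_i)$.

**Lemma 2.** *Let $H(s)=q'$ and $s\ne u(q')$, and let $q$ be reachable from $q'$. Then $\kappa(q',q)s$ is the least tree of state $q$ having $s$ as a subtree.*

*Proof.* Let $t$ be that least tree. We use induction on $|t|$. If $q=q'$, then $t=s$.

Otherwise some child of $t$ contains $s$. By compatibility, it is the least tree of its state that contains $s$, and the other children are least trees or letters. By induction, $t$ is therefore the least of the candidates $g\,\kappa(q',q_i)s$, where $g$ is an edge from some $q_i$ to $q$.

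Minimizing the size selects the last edges of lightest paths. The next comparison selects the least transition. Finally, consider two positions $i<j$ in that transition. Their candidates agree before position $i$. At position $i$, the candidate for $j$ has $u(q_i)$. The candidate for $i$ has a tree containing $s$, which cannot be $u(q_i)$ because $s$ is not least. Hence the larger position gives the smaller candidate. Q.E.D.

**Definition.** Let $Z_0=\{u(q): q\in Q\}$, and for $r\ge1$ let
$$Y_r=\{s=\sigma(s_1,\dots,s_\ell): s_i\in Z_{r-1}\cup\Sigma,\ H(s)\text{ is defined}\},$$
$$Z_r=\{\kappa(H(s),q)\,s: s\in Y_r,\ q\text{ is reachable from }H(s)\}.$$
For each state $q$, choose by breadth-first search a path with fewest edges from $q$ to a final state, and let $v(q)$ be its context. The *test set* of $H$ is
$$W_m(H)=\{v(H(s))\,s: s\in Z_{m-1}\}\subseteq T(H).$$

We have $Z_0\subseteq Y_1$ and $Y_r\subseteq Z_r$, so by induction both sequences are nondecreasing. Since $v(q)=\square$ for final $q$, the test set contains every accepted member of $Z_{m-1}$.

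**Theorem 3.** *Let $H$ be stripped, and let trees with the same state have the same type.*

1. *If $L$ is $(m,f)$-closed and $W_m(H)\subseteq L$, then $T(H)\subseteq L$.*
2. *If $H$ has at most $n$ states, at most $p$ transitions and branching at most $d$, then $|W_m(H)|\le np^e$, where $e=1+d+\dots+d^{m-2}$.*

*Proof.* We first prove a claim by induction on $r\ge1$:

> A tree $t\notin Z_{r-1}$ that has a state can be written $t=x_r\cdots x_1$, with $y_1,\dots,y_r$ such that each $y_ix_{i-1}\cdots x_1$ has the same state as $x_ix_{i-1}\cdots x_1$ and is smaller.

For $r=1$, take $x_1=t$ and $y_1=u(H(t))$.

For the step, let $t\notin Z_r$. Then $t\notin Z_{r-1}$, so we may choose $s\in Sub(\{t\})-Z_{r-1}$ of minimum size. Its children lie in $Z_{r-1}\cup\Sigma$, so $s\in Y_r$. Write $t=x_{r+1}s$ and put $y_{r+1}=\kappa(H(s),H(t))$. The tree $y_{r+1}s$ lies in $Z_r$ and so differs from $t$. As $s\notin Z_0$, Lemma 2 gives $y_{r+1}s<t$. Applying the induction hypothesis to $s$ proves the claim.

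Suppose now that a final state has a tree outside $L$, and let $t$ be its least such tree. Then $t\notin Z_{m-1}$, so the claim gives an $m$-cube with apex $t$. By induction on $i$, all products $z_i\cdots z_1$ have one state, and
$$z_iz_{i-1}\cdots z_1\ \le\ z_ix_{i-1}\cdots x_1\ \le\ x_ix_{i-1}\cdots x_1,$$
with at least one strict inequality if some $y_j$ is chosen. Thus the cube respects $f$. Its other vertices have state $H(t)$ and are smaller than $t$, so they lie in $L$. Closedness gives $t\in L$, a contradiction.

For part 2, let $b_r$ be the largest number of members of $Z_r$ with a common state. Then $b_0\le1$ and $b_r\le|Y_r|\le p\,b_{r-1}^d$. Hence $b_{m-1}\le p^e$. Q.E.D.

## 5 Context-Free Grammars of Bounded Dimension

**Definition.** A grammar $G$ has *dimension at most $m$ relative to $f$* if $K(G)$ is $(m,f)$-closed. When no typing is named, the trivial one is meant. $\mathcal R_m$ is the class of regular $m$-closed sets.

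**Proposition 4.** *A set is $(2,f)$-closed if and only if any two trees of the same type that share a context in it are accepted in exactly the same contexts. A nonempty set belongs to $\mathcal R_2$ if and only if it equals $K(G)$ for a reversible $G$.*

*Proof.* The first statement rephrases the definition. With the last fact quoted in Section 2, it shows that $K(G)\in\mathcal R_2$ for reversible $G$.

Conversely, let $L\in\mathcal R_2$ be nonempty. Its members share $\square$, so $C$ has one final state. If two transitions into the same state differed only in one state of the left side, trees of these two states would share a context and be equivalent, which is impossible. Hence the transitions of $C$ form a reversible grammar whose start symbol is the final state. Q.E.D.

The first property in Proposition 4 is the substitution property of Fernau's function distinguishable sets [9]. The $k$-reversible sets arise when the type records the top levels of a tree. The next proposition shows that no fixed typing reaches the next level of the hierarchy.

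For a cube and $0\le i\le j\le m$, let $V_{i,j}$ be the vertex that chooses $y$ exactly at the positions $i+1,\dots,j$. Every $V_{i,i}$ is the apex.

**Proposition 5.** *Every set with fewer than $m$ members is $m$-closed. For every $m\ge2$ and every typing $f$, some member of $\mathcal R_{m+1}$ is not $(m,f)$-closed.*

*Proof.* Suppose $L$ omits the apex of an $m$-cube and contains its other vertices. If $V_{i,m}=V_{j,m}$ with $i<j<m$, cancelling $y_m\cdots y_{j+1}$ shows that $V_{i,j}$ equals the apex, which is impossible. So $V_{0,m},\dots,V_{m-1,m}$ are $m$ distinct members of $L$.

The types of $\sigma(a),\sigma(\sigma(a)),\dots$ are eventually periodic. Hence there is a nonempty chain $g$ of unary nodes for which all $g^ja$, $j\ge1$, have one type. The set $\{g^ja: m<j\le2m\}$ has $m$ members, so it is in $\mathcal R_{m+1}$. The cube with $x_1=ga$, $y_1=g^2a$ and $x_i=g$, $y_i=g^2$ for $i\ge2$ shows that it is not $(m,f)$-closed. Q.E.D.

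The next proof uses a rank argument of the kind Alon [1] used for coverings by equivalence relations.

**Theorem 6.** *A union of $k$ sets that are $(2,f)$-closed is $(2^k,f)$-closed.*

*Proof.* Let the sets be $L_1,\dots,L_k$. Suppose their union omits the apex of an $m$-cube respecting $f$ and contains its other vertices. We show that $m<2^k$.

Fix $h$. Call $j$ a *neighbour* of $i$ if $i\le j$ and $V_{i,j}\in L_h$. No index is its own neighbour. We have the following rule.

> $(*)$ If $\max(i,i')\le\min(j,j')$ and three of $V_{i,j},V_{i,j'},V_{i',j},V_{i',j'}$ lie in $L_h$, so does the fourth.

This is trivial if $i=i'$ or $j=j'$. Otherwise $r=\max(i,i')$ satisfies $1\le r<m$. Cut the four vertices between positions $r$ and $r+1$. The inner part depends only on the first index and the outer part only on the second. The two inner parts have the same type, so $(2,f)$-closedness gives $(*)$.

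Write $i\approx i'$ if $i=i'$ or they have a common neighbour. This relation is transitive. Indeed, let $j$ be a neighbour of $i,i'$ and $j'$ a neighbour of $i',i''$, where by symmetry $j\le j'$. By $(*)$, $j'$ is a neighbour of $i$ too.

Let $\alpha_h(i)$ be the least member of the class of $i$. Let $\beta_h(j)=\alpha_h(i)$ for any $i$ having $j$ as a neighbour, and let $\beta_h(j)=-1$ if there is no such $i$.

We claim $\alpha_h(j)\ne\beta_h(j)$. Otherwise $j$ is a neighbour of some $i\approx j$. Then $i\ne j$, so $i$ and $j$ have a common neighbour $j'$. Applying $(*)$ to $V_{i,j},V_{i,j'},V_{j,j'}$ gives $V_{j,j}\in L_h$, a contradiction.

Now consider the real matrix
$$M_{ij}=\prod_{h=1}^k\bigl(\alpha_h(i)-\beta_h(j)\bigr),\qquad 0\le i,j\le m.$$
Its diagonal entries are nonzero. For $i<j$ the vertex $V_{i,j}$ lies in some $L_h$, so $M_{ij}=0$. Thus $M$ has rank $m+1$. Expanding the product writes $M$ as a sum of $2^k$ matrices of rank at most one. Hence $m+1\le2^k$. Q.E.D.

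## 6 Learning Algorithms

We first give an algorithm $DT$ for automata and then pass to grammars. The typing $f$ is fixed throughout.

### 6.1 The Learning Algorithm DT for Tree Automata

The input is a finite set $S$ of trees and an integer $m\ge2$. The algorithm keeps a list $X$ of selected examples and a list $E$ of contexts. The *row* of a tree $s$ is
$$row(s)=\bigl(f(s),\ \{c\in E: cs\in S\}\bigr).$$
The row of a letter is that letter.

The hypothesis $H$ has the rows of $Sub(X)$ as states, and a row is final if it contains $\square$. Each $s=\sigma(s_1,\dots,s_\ell)\in Sub(X)$ contributes the transition
$$\sigma(row(s_1),\dots,row(s_\ell))\to row(s).$$
States and transitions are numbered by first appearance in a postorder traversal of $X$. The first tree contributing a transition is its *witness*. Two transitions may temporarily have the same left side.

Examples are selected in the order $\prec$, which compares sizes and then, lexicographically, the preorder lists of pairs (label, number of children). This is a well-order, and $s\prec s'$ implies $cs\prec cs'$.

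There are three subroutines.

**SPLIT$(c,s,s')$** receives $s=\sigma(s_1,\dots,s_\ell)$ and $s'=\sigma(s'_1,\dots,s'_\ell)$. Corresponding children lie in $Sub(X)\cup\Sigma$ and have equal rows, and exactly one of $cs,cs'$ lies in $S$. It changes $cs$ into $cs'$ one child at a time, from left to right. At the first change of membership, the two consecutive trees have the form $c's_i$ and $c's'_i$. It adds $c'$ to $E$, which separates the rows of $s_i$ and $s'_i$.

**TEST** lists $Z_0,Y_1,Z_1,\dots,Y_{m-1},Z_{m-1}$, stopping early if $Z_r=Z_{r-1}$.

- It lists $Z_0$ by state number.
- It lists $Y_r$ by transition, and then lexicographically by the order in which the children were first met.
- To complete $Z_r$, it takes each $s\in Y_r-Y_{r-1}$, where $Y_0=\emptyset$. It lists the trees $\kappa(H(s),q)s$ by increasing size, breaking ties by state number.

On first meeting a tree $s$, it checks whether $v(H(s))s\in S$, and returns $v(H(s))s$ if not. If no check fails, it *passes*. Thus it passes exactly when $W_m(H)\subseteq S$.

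**REPAIR$(t)$** receives $t\in T(H)-S$. Let $\nu_1,\dots,\nu_M$ be the internal nodes of $t$ in postorder. Put $t_0=t$. Obtain $t_j$ from $t_{j-1}$ by replacing the subtree at $\nu_j$ with the witness of the transition used at $\nu_j$ in $t$.

The tree $t_M$ is a witness with a final row, so $t_M\in S$. Binary search therefore finds $j$ with $t_{j-1}\notin S$ and $t_j\in S$. In $t_{j-1}$, the children of $\nu_j$ are letters or witnesses, and have the same rows as the children of the new witness. So SPLIT applies to the context of $\nu_j$ and these two subtrees, and REPAIR calls it.

```
Input:  a finite set S of trees and an integer m ≥ 2
Output: an automaton H

X := empty;  E := (□);
repeat
    form H from X and E;
    (1) if two transitions have the same left side then
            let s, s' be the witnesses of the first such pair;
            let c be the first context in E on which their rows differ;
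            SPLIT(c, s, s')
    (2) else if TEST returns a tree t then REPAIR(t)
    (3) else if S − T(H) is nonempty then add its ≺-least member to X
    (4) else output H and halt
```

*Figure 1: The algorithm DT.*

In step (1), corresponding children of $s$ and $s'$ are equal letters or have equal types. Hence $f(s)=f(s')$, and the context $c$ exists.

### 6.2 Correctness of DT

Let $N$ be the sum of the sizes of the trees in $S$. We assume $S\neq\emptyset$.

**Lemma 7.** *Whenever step (1) does not apply, $H$ is a stripped automaton accepting every member of $X$, and trees with the same state have the same type. $DT$ halts within $2N+1$ iterations.*

*Proof.* By induction, $H(s)=row(s)$ for $s\in Sub(X)$. Since $X\subseteq S$, the automaton accepts all of $X$ and is stripped. A second induction, comparing a tree with the witness of its root transition, shows that $f(t)$ is the first component of $H(t)$ whenever $H(t)$ is defined.

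The number of rows of $Sub(X)$ never decreases, is at most $N$, and increases in steps (1) and (2). Step (3) adds a new member of $S$ to $X$. Q.E.D.

**Theorem 8.** *The output satisfies $S\subseteq T(H)\subseteq L$ for every $(m,f)$-closed $L\supseteq S$.*

*Proof.* At step (4) we have $S\subseteq T(H)$ and $W_m(H)\subseteq S\subseteq L$. Apply Lemma 7 and Theorem 3. Q.E.D.

### 6.3 Time Complexity of DT

The test set can be far larger than the sample. However, every tree that survives its check belongs to $Sub(S)$, so TEST cannot run long without failing.

**Theorem 9.** *$DT$ can be implemented on a unit-cost random access machine in time $O(N^3)$. The constant is independent of $m$ and of the number of children of a node.*

*Proof.* In time $O(N^2)$, assign identifiers to the letters and to the members of $Sub(S)$, compute their types, and store their lists of child identifiers in a trie with array nodes. Given identifiers for $s_1,\dots,s_\ell$, we can then find the identifier of $\sigma(s_1,\dots,s_\ell)$, or learn that it has none, in time $O(\ell)$. The roots of the members of $Sub(S)$ have at most $N$ children in total.

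If a tree can be traversed at constant cost per node, its membership in $S$ is decided in time $O(N)$. We reject it on seeing more than $N$ nodes, and otherwise look it up from the leaves. The table of rows has $O(N^2)$ entries, each computed once, so it costs $O(N^3)$ over the whole run. By Lemma 7, it suffices to carry out the rest of each iteration in time $O(N^2)$.

*Forming $H$.* Grouping the rows by radix sorting and comparing the left sides takes time $O(N^2)$. Since transitions have distinct witnesses, $H$ has total size $O(N)$ and at most $N$ edges. A least tree has no repeated state on a branch. So $N$ rounds of relaxation find the sizes of all $u(q)$, and then their root transitions. We store these trees by pointers. Comparison with the witnesses shows that their sizes, and all edge weights, are at most $N$. One backward search finds the paths $v(q)$.

*TEST.* At most $N$ distinct trees survive their checks. Hence there are at most $N+1$ checks, each of cost $O(N)$, and at most $N+1$ rounds.

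Within one round, different choices of a transition and children give different members of $Y_r$. The surviving ones have at most $N$ children in total, and a failing one has at most $N$. Thus listing $Y_r$ costs $O(N)$ per round, apart from the checks.

For each of the at most $N$ surviving trees $s\in\bigcup_r Y_r$, run Dijkstra's algorithm from $H(s)$ with a bucket queue. This finds the last edges of all $\kappa(H(s),q)$, and their order of listing, in time $O(N+\Delta)$. Here $\Delta\le N^2$ is the largest finite distance. If $\Delta>N$, one of the listed trees is too large to survive and TEST ends. So this case occurs at most once, and all the searches cost $O(N^2)$.

Each listed tree $\kappa(H(s),q)s\ne s$ has the form $gs'$, where $g$ is an edge and $s'$ was listed earlier. Keep its identifier in a table indexed by $(g,s')$. The table has size $O(N^2)$, and an entry is filled on first use in time $O(N)$. The pair $(g,s')$ is determined by the tree $gs'$ and one child position of its root. Hence at most $N+1$ entries are ever filled. All other look-ups, $O(N^2)$ in number, take constant time.

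*REPAIR and SPLIT.* The failing tree $s$ lies in $Z_0$ or has at most $N$ children, each of size at most $N$. Thus $t=v(H(s))s$ has size $O(N^2)$. Write out $t$ with its transitions and postorder numbers. The tree $t_j$ is $t$ with the topmost nodes among $\nu_1,\dots,\nu_j$ replaced by witnesses, so it can be traversed without being written out. The same holds for the intermediate trees of SPLIT. The two subroutines make $O(N)$ membership checks. The context added to $E$ has at most $N$ nodes, because it is part of a member of $S$. Q.E.D.

### 6.4 Identification in the Limit

Let $L$ be a nonempty regular $(m,f)$-closed set, with canonical automaton $C$ and parameters $n,p,d,\tau$.

As specified in Section 6.1, $DT$ uses $S$ only through membership checks and the choice in step (3). We can therefore consider the *ideal run*, in which $L$ itself takes the place of $S$. In this run equivalent trees have equal rows. Hence $H$ always has at most $n$ states, at most $p$ transitions and branching at most $d$. By Theorem 3, $T(H)\subseteq L$ whenever step (3) or (4) is reached.

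**Lemma 10.** *The ideal run executes steps (1) and (2) at most $n$ times in total, and step (3) at most $p$ times. It halts with $T(H)=L$.*

*Proof.* Steps (1) and (2) increase the number of states.

Let $t$ be chosen in step (3). Suppose every transition that $C$ uses on $t$ is already used on a member of $X$. Then every $s\in Sub(\{t\})$ has an equivalent tree in $Sub(X)$ whose children are equivalent to those of $s$. By induction, $H(s)=row(s)$. Since $t\in L$, its row is final, contrary to $t\notin T(H)$. So each execution of step (3) brings in a new transition of $C$.

The run therefore reaches step (4), where both inclusions hold. Q.E.D.

**Lemma 11.** *A tree $t$ chosen in step (3) of the ideal run satisfies $|Sub(\{t\})|\le n(n+1)$ and $|t|\le\lambda$, where $\lambda=n(n+1)\tau$.*

*Proof.* Give each $s\in Sub(\{t\})$ the pair $(C(s),H(s))$, whose second entry may be undefined. If $s\prec s'$ had the same pair, replacing $s'$ by $s$ would give an earlier member of $L-T(H)$. This proves the first bound.

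For the second, suppose $H$ accepts every member of $L$ of size at most $\lambda$. Since $T(H)\subseteq L$, the two sets then agree up to size $\lambda$. Let $U$ consist of the members of $Sub(L)$ of size at most $\tau$.

Take $z,z'\in U$ and a context $c$ with $cz\in L$. Along the path from the hole to the root, record the pair of values of $C$ in $cz$ and in $cz'$. At most $n(n+1)$ pairs are possible. Cut out the stretches between repeated pairs, and replace all side subtrees by smallest equivalent trees. Fewer than $n(n+1)$ steps remain, and each contributes at most $\tau$ nodes. We obtain $c'$ with
$$|c'z|,|c'z'|\le\lambda,\qquad c'z\in L,\qquad c'z'\in L\iff cz'\in L.$$

It follows that $H$ is defined on $U$, and that it separates any two members of $U$ separated by a context. By Lemma 7 it also separates different types. Now $U$ meets all $n$ classes, and $H$ has at most $n$ states. Hence, on $U$, we have $H(z)=H(z')$ if and only if $z\equiv z'$.

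Every transition of $C$ is used at the root of a member of $U$, and $H$ accepts all of $U\cap L$. So $H$ contains a copy of $C$, final states included. This gives $L\subseteq T(H)$, contrary to the existence of $t$. Thus $L-T(H)$ has a member of size at most $\lambda$, and $|t|\le\lambda$. Q.E.D.

**Theorem 12.** *$L$ has a characteristic sample for $DT$ consisting of $O(p^{e+3})$ trees, each of size $O(n^5\tau^2)$. The output is the same on all finite samples of $L$ that contain it. The constants depend only on $m$ and $d$.*

*Proof.* Let $CS$ consist of the trees whose membership is checked in the ideal run with a positive answer. It contains $X$, because $\square\in E$.

Let $CS\subseteq S\subseteq L$. Every check of the ideal run has the same answer for $S$. The least member of $L-T(H)$ chosen in step (3) belongs to $S$, so it is also the least member of $S-T(H)$. When $L-T(H)$ is empty, so is $S-T(H)$. By induction, the run on $S$ coincides with the ideal run, and Lemma 10 applies.

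We count the checked trees.

- The rows account for at most $|E|\cdot|Sub(X)|\le(n+1)\cdot pn(n+1)=O(p^4)$ trees.
- TEST is called at most $n+p+1$ times. By Theorem 3, these calls account for $O(p^{e+2})$ trees.
- Members of $Z_r$ have depth at most $(r+1)n$. So a test tree has depth at most $(m+1)n$, and at most $(d+1)^{(m+1)n}$ internal nodes. A binary search thus checks $O(n)$ trees, and SPLIT checks at most $d+1$ distinct trees. Over the run this gives $O(n^2)$.

Since $e\ge1$, the total is $O(p^{e+3})$.

It remains to bound the sizes. Witnesses have size at most $\lambda$, which therefore also bounds least trees and edge weights. The contexts $\kappa$ and $v$ have size at most $n\lambda$. A member of $Y_r$ has size at most $\lambda$ plus $d$ times the largest size in $Z_{r-1}$. Hence test trees have size $O(n\lambda)$.

REPAIR and its call of SPLIT replace subtrees of a test tree by members of $Sub(X)$, giving size $O(n\lambda^2)$. Each of the at most $n$ executions of step (1) enlarges an existing context by at most $2\lambda$ nodes. A row entry adds at most $\lambda$ more. So all checked trees have size $O(n\lambda^2)=O(n^5\tau^2)$. Q.E.D.

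### 6.5 The Learning Algorithm DC for Context-Free Grammars

The algorithm $DC$ runs $DT$ and outputs $G(H)$. Theorems 8, 9 and 12 give our main result.

**Theorem 13.** *Fix a typing $f$. Given $m\ge2$ and a sample $S$ of total size $N$, the algorithm $DC$ outputs a grammar $G_S$ in time $O(N^3)$, with a constant independent of $m$. For every grammar $G$ of dimension at most $m$ relative to $f$, with $K(G)\ne\emptyset$, the following hold.*

1. *If $S\subseteq K(G)$, then $S\subseteq K(G_S)\subseteq K(G)$.*
2. *On every enumeration of $K(G)$, the outputs converge to a grammar structurally equivalent to $G$.*
3. *Convergence has occurred once the sample contains a certain set of $O(p^{e+3})$ trees, each of size $O(n^5\tau^2)$. Here $n,p,d,\tau$ are the parameters of $K(G)$, $e=1+d+\dots+d^{m-2}$, and the constants depend only on $m$ and $d$.*

**Corollary 14.** *For every $k$, the sets $K(G_1)\cup\dots\cup K(G_k)$ with reversible $G_i$ are identifiable in the limit from positive samples, in time $O(N^3)$ per conjecture. The examples need not indicate which grammar produced them. For fixed $k$ and a fixed bound $d$ on the branching of the $G_i$, the number of examples in a characteristic sample is polynomial in the total number $P$ of productions.*

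*Proof.* Take $m=2^k$ and apply Theorems 6 and 13. The product automaton for the union, in which some but not all components may be undefined, has at most $P(P+1)^{kd}$ transitions. Q.E.D.

## 7 Limits of Learning from Positive Samples

In this section the typing is trivial, and learners may take any amount of time.

**Theorem 15.** *For all $m\ge2$, $d\ge1$ and $J\ge2$, there is a reversible grammar with $(2m-3)J$ productions and branching at most $d$ with the following property. For any learner having characteristic samples for all of $\mathcal R_m$, every characteristic sample of this grammar has $J^e$ members.*

*Proof.* Take the start symbol $A_{m-1}$ and, for $1\le j\le J$ and $1\le h\le m-2$, the productions
$$A_1\to a^j,\qquad B_{h,j}\to a^jA_h,\qquad A_{h+1}\to a^j(B_{h,j})^d.$$
The grammar is reversible. If $A_h$ has $b$ trees, then $A_{h+1}$ has $Jb^d$. So the set $K$ of structural descriptions has $J^e$ members. By Lemma 1 it suffices to show that each $K-\{w\}$ is $m$-closed.

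Suppose a cube violates this. Since $K$ is $m$-closed, the apex is $w$. Put $t_i=x_i\cdots x_1$ and $t'_i=y_ix_{i-1}\cdots x_1$. These trees share the context $x_m\cdots x_{i+1}$ in $K$, so they have the same nonterminal $X_i$. They are different, since only the first gives $w$ in that context.

Say that $A_h$ and $B_{h,j}$ have level $h$. The levels of $X_1,\dots,X_m$ are nondecreasing and lie between $1$ and $m-1$. Hence some $X_{i-1}$ and $X_i$ have the same level. Either they are equal, or $X_{i-1}=A_h$ and $X_i=B_{h,j}$. In both cases only one tree of $X_i$ contains $t_{i-1}$. Thus $t_i=t'_i$, a contradiction. Q.E.D.

Let $K_{r,J}$ be the set of structural descriptions of the reversible linear grammar with start symbol $A_r$ and productions
$$A_1\to a^j,\qquad A_i\to a^jA_{i-1}\qquad(2\le i\le r,\ 1\le j\le J).$$
The grammar has $rJ$ productions. We identify $K_{r,J}$ with $\{1,\dots,J\}^r$.

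**Proposition 16.** *Let $k,J\ge2$ and $r=2^k-1$. Each $K_{r,J}-\{w\}$, $w\in K_{r,J}$, is a union of $k$ members of $\mathcal R_2$ and is not $r$-closed. A learner with characteristic samples for such unions needs $J^{2^k-1}$ examples for $K_{r,J}$.*

*Proof.* For $1\le h\le k$, let $L_h$ consist of the tuples whose Hamming distance from $w$ is congruent to $2^{h-1}$ modulo $2^h$. These sets cover exactly the distances $1,\dots,r$.

Two trees sharing a context in $L_h$ have the same depth and, modulo $2^h$, the same number of disagreements with $w$. So they are accepted in the same contexts, and $L_h\in\mathcal R_2$.

Choosing one alternative to each coordinate of $w$ gives an $r$-cube that violates closedness. The last statement follows from Lemma 1. Q.E.D.

Finally, we show that under a closure assumption our condition is necessary.

**Definition.** Let $G$ be reversible. To each production with $\ell$ nonterminal occurrences on its right side, assign a tree pattern with $\ell$ numbered holes, each occurring once. For $\ell=1$ the bare hole is allowed. Replacing each production in a derivation by its pattern defines a *translation* $\varphi$ from $K(G)$ to trees. A class is *stable* if, with each member $L$, it contains $\varphi^{-1}(L)$ for every such $G$ and $\varphi$.

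**Theorem 17.** *Each $\mathcal R_m$ is stable. For a stable class $\mathcal K$ of regular sets, the following are equivalent.*

1. *$\mathcal K\subseteq\mathcal R_m$ for some $m$.*
2. *Some cubic-time learner has characteristic samples for all of $\mathcal K$ whose cardinality, for each fixed branching, is polynomial in $p$.*
3. *Some learner has such characteristic samples.*

*Proof.* Let $L\in\mathcal R_m$. Running $G$ in parallel with an automaton for $L$ evaluated on the patterns shows that $\varphi^{-1}(L)$ is regular.

Consider an $m$-cube whose vertices other than the apex lie in $\varphi^{-1}(L)$. All its vertices lie in $K(G)$, since $K(G)$ is $m$-closed. For each $i$, the trees $z_i\cdots z_1$ share a context, so they have a common nonterminal $X_i$. For $i\ge2$, each of $x_i,y_i$ therefore determines a partial derivation from $X_i$ with $X_{i-1}$ at the hole. Translating these gives contexts such that
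$$\varphi(z_m\cdots z_1)=\varphi(z_m)\cdots\varphi(z_1).$$
So the images of the vertices form an $m$-cube, and the image of the apex lies in $L$. Hence $\mathcal R_m$ is stable.

Statement 1 implies 2 by Theorem 13, and 2 implies 3 trivially.

Assume 3, and let $L\in\mathcal K$ have an $m$-cube that violates closedness. Use the grammar of $K_{m,J}$. If every production of $A_i$ is assigned $y_i$, then $\varphi^{-1}(L)=K_{m,J}$. Given $w\in K_{m,J}$, assign $x_i$ to the $w_i$-th production of $A_i$ and $y_i$ to the others. Then $\varphi^{-1}(L)=K_{m,J}-\{w\}$.

All these sets lie in $\mathcal K$. By Lemma 1, $K_{m,J}$ needs $J^m$ examples, although it has branching 1 and $p\le mJ$. Since $J$ is arbitrary, $m$ is at most the degree of the polynomial for branching 1. This proves 1. Q.E.D.

## 8 An Example Run

We write $\langle t_1\cdots t_\ell\rangle$ for $\sigma(t_1,\dots,t_\ell)$ and abbreviate a tree by its words. The target grammar is
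$$Start\to Sg\ V_1\mid Pl\ V_2,\qquad V_1\to\text{runs},\qquad V_2\to\text{run},$$
$$Sg\to\text{dog}\mid\text{sheep}\mid\text{old }Sg,\qquad Pl\to\text{dogs}\mid\text{sheep}\mid\text{old }Pl.$$
It is a union of two reversible grammars, so we take $m=4$. Let $S$ consist of its 16 structural descriptions with at most three occurrences of "old". Every reversible grammar consistent with $S$ generates "dog run".

With the words in alphabetical order, $DC$ proceeds as follows.

| Selected example | Tree returned by TEST | Context added |
|---|---|---|
| dog runs | dog dog | $\langle\langle\text{dog}\rangle\ \square\rangle$ |
| dogs run | dogs runs | $\langle\square\ \langle\text{runs}\rangle\rangle$ |
| | dogs dogs | $\langle\langle\text{dogs}\rangle\ \square\rangle$ |
| sheep run | dog run | $\langle\square\ \langle\text{run}\rangle\rangle$ |

The three nouns now have different rows. The algorithm goes on to select "sheep runs", "old dog runs", "old dogs run" and "old sheep run". The last three create loops on the noun states. The corresponding tests use "old" at most three times and therefore pass. The output is structurally equivalent to the target.

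## 9 Concluding Remarks

Sakakibara's cubic-time identification theorem holds at every level of a hierarchy whose first level is reversibility. Among stable classes, the hierarchy accounts for all learning from polynomially many positive examples. A bound on the dimension must be supplied, since by Proposition 5 the union of the levels contains all finite sets and falls under Gold's theorem.

Two points remain unsettled. Sakakibara's algorithm returns the least reversible set containing the sample. Our conjectures lie inside every closed set containing the sample, but need not themselves be closed before convergence. Also, for unions of $k$ reversible grammars, our bounds place the exponent between $2^k-1$ and $2^k+2$ in the linear case, but leave a wide gap for larger branching.

We end with related work. The closest results are those of Sakakibara [17], López, Sempere and García [15], and Fernau [9], all of which concern $(2,f)$-closed sets. Kuriyama [14] uses fixed typings with a substitution rule to learn context-free languages from strings. Head, Kobayashi and Yokomori [12] study a different hierarchy above the reversible string languages. Wright's theorem on unions [19] requires finite elasticity, which the reversible sets lack because they contain infinite ascending chains.

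Several of our tools have earlier sources.

- Rows come from Angluin's query learner [4], and Besombes and Marion [6] learn tree automata from positive examples and membership queries. Our learner has no oracle, and Theorem 3 is what makes it safe to use the sample in place of one.
- Binary search in a counterexample is due to Rivest and Schapire [16].
- Taking the transcript of a query learner as a characteristic sample follows Goldman and Mathias [11] and de la Higuera [8].
- The counting in Lemma 11 is that of conformance testing [7].
- Testing only objects with few deviations from canonical ones recalls the test sets of Karhumäki, Plandowski and Rytter [13].
- Completing a cube from all but one vertex occurs in the cube terms of universal algebra [5].
- Exponential bounds akin to Theorem 6 hold for covers of groups by cosets; see Sambale [18].
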